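# Secure Distributed Mean Estimation: Accuracy vs Communication vs Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $n$ nodes must upload so that a server can estimate the average of their vectors in $[-1,1]^d$ with mean squared error $\epsilon d$, while learning at most $\lambda d$ nats beyond that average. Our lower bounds cover all one-round protocols, with arbitrary correlated keys and data-adaptive, variable-length encoders. First, we determine the optimal cost within a factor $O(\log(1/\epsilon))$ at every level of leakage. Second, for small leakage and a server acting alone, we show that the cost below one bit per element is $\Theta(d/(\epsilon\lambda))$. The matching protocol uses masks that are far from uniform. Finally, against coalitions and at high accuracy we find the leading constant: the optimal number of bits per element is $\frac12\log_2\frac1{\epsilon\bar\lambda}\pm O(\log\log\frac1\epsilon)$, where $\bar\lambda$ is $\lambda$ clipped to $[1/n,n]$.

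## 1 Introduction

Each of $n$ nodes holds a vector $X_i\in[-1,1]^d$. After receiving one message from every node, a server has to approximate
$$\frac1n\sum_{i=1}^n X_i .$$
We want the estimate to be accurate, the messages to be short, and the server to learn little else.

### 1.1 Motivation

Konečný [1, Chapter 7] analyzed the first two goals. His randomized encoders attain error of order $1/n$ per coordinate with one bit per element, for a fixed floating point length. They can also go far below one bit, at a proportional loss of accuracy.

The closing chapter of [1] raises the third goal. It observes that compression, and data-adaptive compression in particular, is hard to combine with secure aggregation [3]. This could be a defect of one cryptographic protocol, so we ask how far *any* protocol can go. Sparsified messages typically reveal some partial sums, so we treat the amount revealed as a third resource.

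### 1.2 Brief literature review

Without secrecy, Suresh et al. [2] showed that $\Theta(d/\epsilon)$ bits in total are optimal for vectors in a Euclidean ball, when $\epsilon$ is at least a constant multiple of $1/n$. Compression has been combined with secure aggregation through modular wrap-around [4], sparsification [5] and grouping of nodes [6].

Chen et al. [7] proved lower bounds for a server that sees only a sum in a finite group. Chen, Özgür, Cormode and Bharadwaj [8, Lemma 3.2] showed that under their perfect security conditions, the entropy of each message is at least the rate-distortion function of the sum. For our problem this is $\frac12\log_2(1/\epsilon)-O(1)$ bits per element. Lossless summation over finite alphabets is understood both without leakage [9] and with it (Chou, Kliewer and Yener [10]). The works [8] and [10] are the closest to ours. Neither treats approximation and leakage together.

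Our communication model is that of private simultaneous messages and non-interactive secure computation [11, 12]. Measuring the privacy of an approximation against the exact answer is due to Feigenbaum et al. [13].

### 1.3 Contributions

1. **Lower bounds at every level of leakage.** We split the entropy of one message into three parts and bound each of them. No additive structure is assumed.
2. **An optimal protocol below one bit.** It removes the logarithmic factor paid by subsampled secure sums.
3. **The leading constant.** At high accuracy, one more bit per element reduces the product of error and leakage by a factor of about four.

| Setting | Total bits divided by $d$ | Source |
|---|---|---|
| no secrecy, $\epsilon\gtrsim1/n$ | $\Theta(1/\epsilon)$ | [2] |
| perfect security | at least $\frac n2\log_2\frac1\epsilon-O(n)$ | [8] |
| server alone, $\frac1{n\epsilon}\lesssim\lambda\le\log^{-2}\frac1\epsilon$ | $\Theta\big(\frac1{\epsilon\lambda}\big)$ | Theorem 2 |
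| coalitions, $\lambda\ge1$ or $\epsilon\le\frac1n$ | $\Theta\big(\min\{n,\frac1\epsilon\}\log(2+\frac1{\epsilon\bar\lambda})\big)$ | Theorem 3 |
| coalitions, $\epsilon\le\frac1{n\log n}$, any $\lambda$ | $\frac n2\log_2\frac1{\epsilon\bar\lambda}\pm O(n\log\log\frac1\epsilon)$ | Theorem 4 |

*Table 1: Summary of bounds on the communication cost.*

### 1.4 Outline

Section 2 defines the model and Section 3 states the results. Section 4 develops the components of our protocols. The key lower bound is proved in Section 5 and the theorems in Section 6. Section 7 lists what remains open.

## 2 Problem Formulation

Logarithms are natural unless marked otherwise, and all hidden constants are absolute. We write $H$ for entropy, $h$ for differential entropy, and $[y]_+=\max\{y,0\}$.

**Definition (Protocol).** Keys $K_0,K_1,\dots,K_n$ are drawn from an arbitrary joint distribution, independently of the inputs. They contain all public and private randomness. Node $i$ sends $M_i=\alpha_i(X_i,K_i)$, a word of a binary prefix-free code that may depend on $i$ and $K_0$. The code may consist of the empty word alone. The server outputs $Y=\gamma(K_0,M_1,\dots,M_n)$.

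**Definition (Cost and error).** The cost $C$ is the supremum over inputs of the expected total length of the messages. The error is at most $\epsilon$ if $\mathbb E\|Y-\frac1n\sum_iX_i\|^2\le\epsilon d$ for all inputs.

For a coalition $\mathcal T\subset[n]$, let $\mathcal H=[n]\setminus\mathcal T$ be the set of honest nodes, and put
$$S_{\mathcal H}\overset{\text{def}}{=}\sum_{i\in\mathcal H}X_i,\qquad V_{\mathcal T}\overset{\text{def}}{=}(K_0,K_{\mathcal T},M_{\mathcal H}).$$
Thus $V_{\mathcal T}$ is the joint view of the server and the coalition.

**Definition (Leakage).** The leakage against $t$ colluders is at most $\lambda$ if
$$I(X_{\mathcal H};V_{\mathcal T}\mid S_{\mathcal H})\le\lambda d$$
for every $\mathcal T$ with $|\mathcal T|\le t$ and every distribution of the inputs.

For $0\le t<n$, let $C_t(\epsilon,\lambda)$ be the infimum of the cost over all protocols with these guarantees. Set
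$$\lambda'\overset{\text{def}}{=}\min\{\lambda,1\},\qquad \bar\lambda\overset{\text{def}}{=}\min\{\max\{\lambda,1/n\},n\}.$$

**Example (Binary quantization).** Round each element to $\pm1$ without bias and send it in the clear. This has cost $nd$, error at most $1/n$ and leakage at most $n\log2$.

## 3 Main Results

In Theorems 1–3 we assume $\epsilon\le\epsilon_0$, for a small absolute constant $\epsilon_0$. All results hold in every dimension $d\ge1$.

**Theorem 1 (General bounds).** For all $n$, $t$ and $\lambda\ge0$,
$$\Omega\Big(n\log\Big(1+\frac1{\epsilon(1+n\lambda')}\Big)\Big)\le\frac{C_t(\epsilon,\lambda)}d\le O\Big(\min\Big\{n,\frac1{\epsilon\lambda'}\Big\}\log\frac1\epsilon\Big).$$

The left side is $\Omega(\min\{n,1/(\epsilon\lambda')\})$, so the two sides differ by a factor $O(\log(1/\epsilon))$. The next two theorems remove this gap in different directions.

**Theorem 2 (Below one bit per element).** There is an absolute constant $B_0$ such that, whenever $B_0/(n\epsilon)\le\lambda\le1/\log^2(1/\epsilon)$,
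$$C_0(\epsilon,\lambda)=\Theta\Big(\frac d{\epsilon\lambda}\Big).$$

**Theorem 3 (Coalitions).** Let $t\ge\lfloor n/2\rfloor$. If $\lambda\ge1$ or $\epsilon\le1/n$, then
$$C_t(\epsilon,\lambda)=\Theta\Big(d\min\Big\{n,\frac1\epsilon\Big\}\log\Big(2+\frac1{\epsilon\bar\lambda}\Big)\Big).$$

**Theorem 4 (Leading constant).** Let $n\ge3$, $\epsilon\le1/(n\log n)$ and $t+1\ge n^2\epsilon\log n$. Then for all $\lambda\ge0$,
$$\frac{C_t(\epsilon,\lambda)}{nd}=\frac12\log_2\frac1{\epsilon\bar\lambda}\pm O\Big(\log\log\frac1\epsilon\Big).$$

We point out three consequences.

1. **One bit at error $O(1/n)$ cannot be made secure against coalitions.** By Theorem 3, a protocol with $O(1)$ bits per element and error $O(1/n)$ leaks $\Omega(nd)$ nats for large $n$. This is the same order as sending the bits in the clear.
2. **Sparsification needs $n\gg d$.** If the total leakage $\lambda d$ is $O(1)$, Theorem 1 gives cost $\Omega(\min\{nd,d^2/\epsilon\})$. Using $o(1)$ bits per element then requires $n\gg d/\epsilon$, whereas $n\gg1/\epsilon$ suffices without secrecy.
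3. **Vector quantization gains little.** All our protocols treat the coordinates separately. In the range of Theorem 4, no encoder saves more than $O(\log\log(1/\epsilon))$ bits per element over them.

All the lower bounds come from the following lemma.

**Lemma 5 (Three parts of a message).** There is an absolute constant $c\in(0,1]$ with the following property. Let $t\le n/2$, $0<\tau\le1$ and $\delta=n^2\epsilon/(t+1)$. Then
$$\frac{C_t(\epsilon,\lambda)\log2}{nd}\ge[E_1]_++[E_2]_++[E_3]_+,$$
where
$$E_1=\frac12\log\frac{c}{(\epsilon+1/n)(\tau^{-2}+n\lambda)},\qquad E_3=\frac12\log\frac c{n\epsilon},$$
$$E_2=\frac12\Big(1-\frac{\tau^2}5-3\delta\Big)\log\Big(1+\frac n{12(\lambda+2)}\Big)-\frac52 .$$

## 4 Three Building Blocks

In this section $d=1$, the inputs are $x_1,\dots,x_n$, and their average is $\bar x$. For general $d$ we use independent keys for each coordinate.

We say that a protocol has *divergence* at most $\lambda$ for $\mathcal T$ if there are distributions $Q_s$ such that
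$$\mathrm{KL}\big(\text{law of }V_{\mathcal T}\,\|\,Q_{S_{\mathcal H}}\big)\le\lambda$$
for all fixed inputs. This implies $I(X_{\mathcal H};V_{\mathcal T}\mid S_{\mathcal H})\le\lambda$ for every input distribution. Divergence bounds add over coordinates and over subprotocols with independent keys.

We use the standard *masked sum* modulo $m$ over a public set $\mathcal A$ of nodes. Node $j\in\mathcal A$ holds an integer $Z_j$ and sends $Z_j+R_j \bmod m$. The masks $R_j$ are independent and uniform, and the server's key contains their sum modulo $m$. The honest messages are then uniform and independent of the $Z_j$. Hence the view of any coalition can be generated from $\mathcal A$ and $\sum_{j\in\mathcal A\cap\mathcal H}Z_j\bmod m$. Comparing this residue with a uniform one shows that the divergence is at most $\log m$.

### 4.1 A Poisson counter

Fix $k\le n$ and $\nu>0$, and let $\mathcal A$ be a uniformly random $k$-subset of $[n]$. Node $j\in\mathcal A$ draws $Z_j\sim\mathrm{Poisson}(\nu(2+x_j))$. The server obtains $Z=\sum_jZ_j$ modulo $m=\lfloor5\nu k\rfloor+1$ by a masked sum. Its estimate $\hat x$ is $(Z\bmod m)/(\nu k)-2$, clipped to $[-1,1]$. Inputs are also encoded in the parameter of a count distribution in [14].

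**Lemma 6.** Suppose that $\nu\le1$ or $k=n$. Then
$$\mathbb P[|\hat x-\bar x|>u]\le2e^{-\nu ku^2/20}\quad\text{for all }u>0,$$
so the error is at most $40/(\nu k)$. For every coalition the divergence is at most $\nu$, and it is zero if $k=n$.

*Proof.* Let $|s|\le1$. Hoeffding's bound for sampling without replacement [15] gives
$$\log\mathbb Ee^{s(Z-\mathbb EZ)}\le3\nu k(e^s-1-s)+\tfrac12\nu^2k(e^s-1)^2\,1_{k<n}\le5\nu ks^2 .$$
For $u\le2$, take $s=\pm u/10$. Then $|Z-\mathbb EZ|\le\nu ku$ except with the stated probability, and on this event $Z\le5\nu k<m$. For $u>2$ the claim follows from clipping.

Let $k'=|\mathcal A\cap\mathcal H|$. Given $\mathcal A$, the honest count is Poisson with mean $a=\nu\sum_{j\in\mathcal A\cap\mathcal H}(2+x_j)$. Compare it with the Poisson law of mean $b=\nu k'(2+S_{\mathcal H}/|\mathcal H|)\ge\nu k'$. For $k'>0$ the KL divergence is at most $(a-b)^2/b$, and $\mathbb E[(a-b)^2\mid k']\le\nu^2k'$. If $k=n$ or $k'=0$, then $a=b$. ∎

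### 4.2 Phase probes

The counter spends about $\log(\nu k)$ bits per participating node. We now obtain a noisy version of $e^{\mathrm i\omega\bar x}$ with $O(1)$ bits per node. Entangled parties can add phases at this cost [16]; the construction below is classical.

Fix $\omega\ge1$ and $k\le n$, and put $q=1/\log(8k)$. Choose a $C^2$ function $\Theta:\mathbb R\to\mathbb R$ with
$$\Theta(0)=0,\quad\Theta=\pi\text{ on }[\tfrac q2,\tfrac12],\quad\Theta(u+\tfrac12)=\Theta(u)+\pi,\quad|\Theta'|=O(1/q),\quad|\Theta''|=O(1/q^2).$$
On the circle $\mathbb R/\mathbb Z$, the angle $\Theta\bmod2\pi$ equals $0$ or $\pi$ outside two *ramps* of total length $q$. Since $\int_0^1e^{-\mathrm i\Theta}=0$, the function
$$F(u)\overset{\text{def}}{=}-\mathrm i\,e^{\mathrm i\Theta(u)}\int_0^ue^{-\mathrm i\Theta(w)}\,dw$$
has period one, and $|F|\le1$. It satisfies $\mathcal LF=\mathrm i$, where $\mathcal Lf\overset{\text{def}}{=}-f'+\mathrm i\Theta'f$. Define real functions and complex weights by
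$$F_\pm=\operatorname{Re}F\pm\operatorname{Im}F,\quad F_0=-2\operatorname{Re}F,\qquad c_\pm=\frac{1\pm\mathrm i}4,\quad c_0=0 .$$
Integrating $\mathcal LF=\mathrm i$ gives $\int_0^1\Theta'F=1$. Consequently
$$\sum_zF_z=0,\qquad\sum_zc_z=\frac12,\qquad\sum_zc_zF_z=\frac F2,\qquad\int_0^1\mathcal LF_\pm=\mathrm i. \tag{1}$$
We also have $|F_z|\le2$ and $|F_z'|\le2(1+|\Theta'|)$.

> **Algorithm 1: Phase probe with frequency $\omega$ and size $k$**
>
> 1. Draw a public uniform $k$-subset $\mathcal A$, a secret uniform $z\in\{-,0,+\}$, and independent uniform points $U_j\in\mathbb R/\mathbb Z$ for $j\in\mathcal A$.
> 2. Given $z$, draw an angle $E$ with density $1+2\operatorname{Re}(c_ze^{\mathrm iE})$ relative to the uniform law.
> 3. Node $j\in\mathcal A$ gets the key $(z,U_j)$. The server gets $E+\sum_j\Theta(U_j)\bmod2\pi$.
> 4. Node $j\in\mathcal A$ sets $a_j=\omega x_j/k$ and solves $U_j'-a_jF_z(U_j')=U_j$. It sends $\Theta(U_j')\bmod2\pi$, rounded to a multiple of $\pi/(100k)$. The values $0$ and $\pi$ take two bits, and the others take $1+\lceil\log_2(200k)\rceil$ bits.
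> 5. The server subtracts the received angles from its key to get $\hat\Phi$, and outputs $\zeta=e^{-\mathrm i\hat\Phi}$.

Only nodes on or near a ramp add to the phase, and the long messages show who they are. By itself this would leak as much as a sample of size $qk$. The secret $z$ is used to cancel that effect to first order.

**Lemma 7.** There is an absolute constant $\eta_0>0$ such that the following holds if $\omega^2\log^2(8k)\le\eta_0k$. The probe has cost $O(k)$, its divergence for $\mathcal T=\emptyset$ is $O(\omega^2/k)$, and
$$\big|\mathbb E\zeta-\tfrac16e^{\mathrm i\omega\bar x}\big|\le\tfrac1{24}.$$

*Proof.* Put $a=\omega/k$ and $\eta=ka^2/q$. Then $a/q\le\eta\le\eta_0$, $kq\ge1$ and $\eta^2\le\omega^2/k\le\eta_0$.

For small $\eta_0$ we have $|a_jF_z'|\le\frac12$. So $U_j'$ is unique, and given $z$ its density is $1-a_jF_z'\le\frac32$. A long message therefore has probability at most $\frac32q$, which proves the cost bound.

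Let $\Phi$ be the value of $\hat\Phi$ without rounding. The server's view is a function of $(\mathcal A,U',\Phi)$. Given $\mathcal A$, the density of $(U',\Phi)$ relative to the uniform law is
$$P(u,\varphi)=\frac13\sum_z\prod_j\big(1-a_jF_z'(u_j)\big)+\frac23\operatorname{Re}\Big(e^{\mathrm i\varphi}\sum_{z=\pm}c_z\prod_j\psi_{j,z}(u_j)\Big), \tag{2}$$
where
$$\psi_{j,z}(u)=\big(1-a_jF_z'(u)\big)\exp\big(\mathrm i\Theta(u)-\mathrm i\Theta(u-a_jF_z(u))\big).$$

By Taylor's formula, $\psi_{j,z}=1+a_j\mathcal LF_z+O(a^2/q^2)$. The remainder vanishes at distance more than $2a$ from the ramps, so it is supported on a set of measure $O(q)$. Hence the factors $f_j=1-a_jF_z'$, and for $z=\pm$ the factors $f_j=e^{-\mathrm ia_j}\psi_{j,z}$, have the form $f_j=1+a_jg_z+r_j$ with
$$\int_0^1g_z=0,\quad\|g_z\|_2^2=O(1/q),\quad\|r_j\|_1=O(a^2/q),\quad\|r_j\|_2^2=O(a^4/q^3).$$
Here $g_z=-F_z'$ for the first family and $g_z=\mathcal LF_z-\mathrm i$ for the second.

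We claim that for both families
$$\Big\|\prod_jf_j(u_j)-1-\sum_ja_jg_z(u_j)\Big\|_2=O(\eta). \tag{3}$$
Write $f_j=b_j+\tilde f_j$, where $b_j=\int_0^1f_j=1+O(\eta/k)$. Then $\|\tilde f_j\|_2^2=O(\eta/k)$ and $\|\tilde f_j-a_jg_z\|_2^2=O(\eta^2/k)$. Expand the product into the mutually orthogonal terms
$$\prod_{j\in J}\tilde f_j(u_j)\prod_{j\notin J}b_j,\qquad J\subseteq\mathcal A .$$
Every product of the $b_j$ is $1+O(\eta)$. So the terms with $|J|\le1$ contribute $O(\eta^2)$ to the square of the left side of (3). The terms with $|J|\ge2$ contribute at most $\sum_{l\ge2}O(\eta)^l/l!=O(\eta^2)$. This proves (3).

By (1), the linear terms cancel when (3) is substituted into (2). We obtain
$$\Big\|P-1-\tfrac13\cos\Big(\varphi+\sum_ja_j\Big)\Big\|_2=O(\eta).$$
Let $P^*=1+\frac13\cos(\varphi+\omega\bar x)$, which depends on the inputs only through $\bar x$. Since $\mathbb E_{\mathcal A}(\sum_ja_j-\omega\bar x)^2\le\omega^2/k$, we get
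$$\mathbb E_{\mathcal A}\|P-P^*\|_2^2=O(\omega^2/k).$$
As $P^*\ge\frac23$, we have $\mathrm{KL}(P\|P^*)\le\frac32\|P-P^*\|_2^2$, which proves the divergence bound.

Finally, $e^{-\mathrm i\varphi}$ has mean $\frac16e^{\mathrm i\omega\bar x}$ under $P^*$, and rounding moves $\Phi$ by at most $\pi/200$. So the bias is at most $\pi/200+O(\sqrt{\eta_0})\le1/24$. ∎

### 4.3 Band-limited rounding

With ordinary randomized rounding, the law of the rounded sum depends on more than the true sum. We avoid this using the idea behind Widrow's quantization theorem [17]. For an integer $p\ge5$, let $\rho$ be the probability density proportional to $\big(\frac{\sin(y/p)}{y/p}\big)^{2p}$. We round $u\in\mathbb R$ to an integer $Z$ with $\mathbb P[Z=l]=\rho(l-u)$.

**Lemma 8.** This is a probability distribution, and
$$\mathbb EZ=u,\qquad\operatorname{Var}Z\le10p^2,\qquad\mathbb P[|Z-u|>3p]\le7\cdot9^{-p}.$$
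For independent roundings of $u_1,\dots,u_k$, the law of $\sum_jZ_j$ depends only on $k$ and $\sum_ju_j$.

*Proof.* The Fourier transform $\hat\rho$ is even and supported in $[-2,2]$. Poisson summation therefore gives
$$\sum_l\rho(l-u)e^{\mathrm isl}=\hat\rho(s)e^{\mathrm isu}\quad\text{for }|s|\le\pi .$$
This yields the total mass, the mean and the last claim.

Integrating over $[-1,1]$ shows that the normalizing constant of $\rho$ is at least one, so $\rho(y)\le(p/|y|)^{2p}$. For $b\in\{0,2\}$, comparison with an integral gives
$$\sum_{|l-u|>3p}|l-u|^b\rho(l-u)\le2(3p)^b\,9^{-p}\Big(1+\frac{3p}{2p-b-1}\Big)\le7(3p)^b\,9^{-p}.$$
The tail and variance bounds follow. ∎

## 5 Proof of Lemma 5

We use the following standard facts, also in conditional form.

- **(F1)** For $\xi\in\mathbb R^d$ and any function $f$, $h(\xi\mid V)\le\frac d2\log(2\pi e\,\mathbb E\|\xi-f(V)\|^2/d)$ [18].
- **(F2)** For independent real variables with densities and finite variances, $e^{2h(\sum_j\xi_j)}\ge\sum_je^{2h(\xi_j)}$ (the entropy power inequality [18]).
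- **(F3)** If $f$ is a compactly supported density on $\mathbb R^d$ with $\sqrt f$ Lipschitz, then $h(f)\ge\frac d2\log(2\pi ed/J(f))$, where $J(f)=\int\|\nabla f\|^2/f$ (Stam's inequality [19]).
- **(F4)** If $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, then $\mathbb E\|\mathbb E[\xi\mid V]\|^2\le2\sigma^2I(\xi;V)$. This is the Donsker–Varadhan inequality applied to linear functions.
- **(F5)** Let $N$ have finite variance and let $N_s=\sqrt sN+G$, with $G$ an independent standard Gaussian. Then $I(N;N_s)=\frac12\int_0^s\mathbb E\|N-\mathbb E[N\mid N_{s'}]\|^2ds'$ [20].

Fisher information was used for communication lower bounds without secrecy in [21].

**STEP 1: The experiment.** Fix a protocol of finite cost $C$. Draw $\theta\in\mathbb R^d$ with independent coordinates of density $\tau^{-1}\cos^2(\pi\theta_j/(2\tau))$ on $[-\tau,\tau]$. This prior has $J=\pi^2d/\tau^2$.

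Given $\theta$, draw all entries $X_i(j)$ independently from the density $\frac12e^{\theta_jx-\Psi(\theta_j)}$ on $[-1,1]$, where
$$\Psi(y)=\log\frac{\sinh y}y=\sum_{l\ge1}\log\Big(1+\frac{y^2}{\pi^2l^2}\Big).$$
Differentiating term by term and using $1-3w\le\frac{1-w}{(1+w)^2}\le1$ for $w\ge0$, we get $\frac13-\frac{y^2}{15}\le\Psi''(y)\le\frac13$ on $\mathbb R$. The density of each entry is at most $e/2$. With $\mu=\mathbb E[X_i\mid\theta]$, it follows that for each fixed $\theta$,
$$\frac{1-\tau^2/5}3\le\operatorname{Var}X_i(j)\le\frac13,\qquad\mathbb Ee^{\langle u,X_i-\mu\rangle}\le e^{\|u\|^2/6},\qquad h(X_i(j))\ge\log\frac2e. \tag{4}$$

Independently, draw $r$ uniformly from $\{0,\dots,t\}$, a uniform coalition $\mathcal T$ of size $r$, and a uniform node $i\in\mathcal H$. Put $n'=|\mathcal H|\ge n/2$ and
$$M=M_i,\qquad W=(\mathcal T,i,K_0,K_{\mathcal T},M_{\mathcal H\setminus\{i\}}).$$
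Apart from the labels $(\mathcal T,i)$, the pair $(W,M)$ is $V_{\mathcal T}$ and the pair $(W,K_i)$ is $V_{\mathcal T\cup\{i\}}$. Given $\theta$, the input $X_i$ is independent of $(W,K_i)$.

The index $i$ is uniform on $[n]$ and the codes are prefix-free. Therefore
$$\frac{C\log2}n\ge H(M\mid W)=I(\theta;M\mid W)+I(K_i;M\mid W,\theta)+H(M\mid W,\theta,K_i). \tag{5}$$
The three terms are nonnegative. We show that they are at least $dE_1$, $dE_2$ and $dE_3$, respectively.

**STEP 2: The first term.** We show that with one message missing, the view says little about $\theta$.

Let $y\in[-1,1]^{n'}$ be an exchangeable random vector, and let $u\in\mathbb R^{n'}$ have zero sum. Let $\iota$ be a uniformly random involution of the indices with at most one fixed point. Then $\mathbb E_\iota[u-u\circ\iota]=\beta u$ for some $\beta\ge1$. For fixed $\iota$,
$$\langle u-u\circ\iota,y\rangle=\sum_{\{l,l'\}}(u_l-u_{l'})(y_l-y_{l'}),$$
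where the sum runs over the pairs of $\iota$. By exchangeability, the summands can be given independent random signs without changing the law of the sum. Jensen's inequality over $\iota$ now gives $\mathbb Ee^{\langle u,y\rangle}\le e^{4\|u\|^2}$.

Fix $\mathcal T$. Given $(\theta,S_{\mathcal H})$, the $d$ columns $(X_l(j))_{l\in\mathcal H}$ are independent, and each is exchangeable. Apply (F4) with $\sigma^2=8$ to the array $(X_l-S_{\mathcal H}/n')_{l\in\mathcal H}$, and use the leakage bound for each fixed $\theta$. This gives
$$\sum_{l\in\mathcal H}\mathbb E\big\|\mathbb E[X_l-S_{\mathcal H}/n'\mid V_{\mathcal T},S_{\mathcal H},\theta]\big\|^2\le16\lambda d. \tag{6}$$

Relative to its law at $\theta=0$, the variable $W$ has the smooth positive likelihood
$$\mathbb E_0\Big[\exp\Big(\langle\theta,S_{\mathcal H}\rangle-n'\sum_j\Psi(\theta_j)\Big)\,\Big|\,W\Big].$$
Its score with respect to $\theta$ is therefore
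$$\mathbb E[S_{\mathcal H}-n'\mu\mid W,\theta]=-n'\,\mathbb E[X_i-S_{\mathcal H}/n'\mid W,\theta],$$
where we used $\mathbb E[X_i\mid W,\theta]=\mu$. By (6), Jensen's inequality and averaging over $i$, the score has second moment at most $16n\lambda d$.

The score has mean zero given $\theta$. So the posterior of $\theta$ given $W$ has expected Fisher information at most $d(\pi^2/\tau^2+16n\lambda)$. By (F3) and Jensen's inequality,
$$h(\theta\mid W)\ge\frac d2\log\frac{2\pi e}{\pi^2/\tau^2+16n\lambda}.$$
This last step is Efroimovich's inequality [22].

From $(W,M)$, on the other hand, one can run the decoder with the coalition's inputs set to zero. This estimates $S_{\mathcal H}$ with squared error at most $n^2\epsilon d$, and hence $\mu$ with squared error $O(\epsilon+1/n)d$. Since $\mu_j=\Psi'(\theta_j)$ and $\Psi''\ge4/15$ on $[-1,1]$, the same bound holds for $\theta$. By (F1),
$$h(\theta\mid W,M)\le\frac d2\log O(\epsilon+1/n).$$
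Subtracting gives $I(\theta;M\mid W)\ge dE_1$ for a small enough $c$.

**STEP 3: The third term.** Let $K$ denote all the keys. The inputs remain independent given $\theta$, $K$ and all the messages. So their conditional variances add, and
$$\sum_{l=1}^n\mathbb E\|X_l-\mathbb E[X_l\mid\theta,K,M_l]\|^2\le n^2\epsilon d .$$
By (4) and (F1),
$$H(M\mid W,\theta,K_i)\ge I(X_i;M\mid i,\theta,K)\ge d\log\frac2e-\frac d2\log(2\pi e\,n\epsilon)\ge dE_3 .$$

**STEP 4: Every accurate protocol is nearly additive.** We turn to the second term. If $n\le2$ then $E_2<0$, so assume $n\ge3$. Write $W'=(W,\theta)$ and
$$\xi=X_i-\mu,\qquad U=\mathbb E[S_{\mathcal H}\mid W',M]-\mu,\qquad N=\mathbb E[S_{\mathcal H\setminus\{i\}}\mid W',K_i].$$
We claim that
$$\mathbb E\|U-N-\xi\|^2\le\delta d,\qquad I(\xi;M\mid W')\le\ell d,\quad\text{where }\ell\overset{\text{def}}{=}\frac{6(\lambda+2)}n. \tag{7}$$
In words, $N$ acts as an additive mask for $\xi$, and it hides $\xi$ well.

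Let $e_r$ be the minimum squared error for estimating $S_{\mathcal H}$ from $(V_{\mathcal T},\theta)$, averaged over coalitions of size $r$. Then $e_0\le n^2\epsilon d$. The variables $(W',K_i,X_i)$ determine $(W',M)$, and the conditional mean of $S_{\mathcal H}$ given them is $N+X_i$. By Pythagoras' theorem,
$$\mathbb E[\|U-N-\xi\|^2\mid r]=e_r-e_{r+1}.$$
Averaging over $r$ proves the first claim.

For the second claim, fix $\mathcal T$ and a set $\mathcal B\subset\mathcal H$ of size $\lfloor n'/2\rfloor\ge n/6$. By independence of the inputs given $\theta$, and the leakage bound,
$$\sum_{l\in\mathcal B}I(X_l;V_{\mathcal T}\mid\theta)\le I(X_{\mathcal B};V_{\mathcal T}\mid\theta)\le I(X_{\mathcal B};S_{\mathcal H}\mid\theta)+\lambda d .$$
By (4), (F1) and (F2),
$$I(X_{\mathcal B};S_{\mathcal H}\mid\theta)=h(S_{\mathcal H}\mid\theta)-h(S_{\mathcal H\setminus\mathcal B}\mid\theta)\le\frac d2\log\frac{2\pi en'/3}{2n'/e^2}\le2d .$$
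Averaging over $\mathcal B$ and $\mathcal T$ completes the proof of (7).

**STEP 5: A good mask cannot be denoised.** Let $\kappa=1-\tau^2/5-3\delta$. We may assume $\kappa>0$, since otherwise $E_2<0$. Put
$$v=\mathbb E\|U-N\|^2,\qquad a=\mathbb E\langle U-N,\xi\rangle .$$
Since $\mathbb E\|\xi\|^2>\delta d$, (7) shows that $a>0$ and $v>0$. The best approximation of $\xi$ by a multiple of $U-N$ has squared error $\mathbb E\|\xi\|^2-a^2/v$, which lies in $[0,\delta d]$. Hence
$$\kappa d\le3a^2/v\le d. \tag{8}$$

Let $N_s=\sqrt sN+G$ as in (F5), and put $\hat N_s=\mathbb E[N\mid W',N_s]$ and $D(s)=\mathbb E\|N-\hat N_s\|^2$. The pair $(W',M)$ determines $U$, so (F1) gives
$$I(N;N_s\mid W',M)\le\frac d2\log\Big(1+\frac{sv}d\Big)\le\frac{sv}2. \tag{9}$$
By (7), (9) and data processing, $I(\xi;M,N_s\mid W')\le\ell d+sv/2$. Then (4) and (F4) yield
$$\mathbb E\|\mathbb E[\xi\mid W',M,N_s]\|^2\le(2\ell d+sv)/3 .$$

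The vector $\xi$ has mean zero given $(W',N,G)$, so it is uncorrelated with $N-\hat N_s$. Moreover, $U-\hat N_s$ is a function of $(W',M,N_s)$. By the Cauchy–Schwarz and triangle inequalities,
$$a=\mathbb E\langle U-\hat N_s,\xi\rangle\le\big(\sqrt v+\sqrt{D(s)}\big)\sqrt{(2\ell d+sv)/3}.$$
Solve for $D(s)$, and use $[y-\sqrt v]_+^2\ge y^2-2y\sqrt v$ for $y\ge0$ together with (8). This gives
$$D(s)\ge\frac{\kappa dv}{2\ell d+sv}-2\sqrt{\frac{dv}s}.$$
Integrating up to $s^*=d/v$ and applying (F5),
$$I(N;N_{s^*}\mid W')\ge\frac{\kappa d}2\log\Big(1+\frac1{2\ell}\Big)-2d .$$

By the chain rule and (9), the left side is at most $I(N;M\mid W')+d/2$. Since $N$ is a function of $(W',K_i)$, we conclude that $I(K_i;M\mid W,\theta)\ge dE_2$. Together with (5) and Steps 2 and 3, this proves the lemma. ∎

## 6 Proofs of the Main Results

We need one reduction.

**Lemma 9 (Merging nodes).** Let $1\le k\le n$. A protocol for $n$ nodes with error $\epsilon$ yields a protocol for $k$ nodes with error $4\epsilon$ and no greater cost. A leakage bound against $0$ colluders is preserved. A bound against $\lfloor n/2\rfloor$ colluders becomes the same bound against $\lfloor k/2\rfloor$ colluders.

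*Proof.* Each new node runs $\lfloor n/k\rfloor$ old nodes on its own input and concatenates their messages. The remaining old nodes get input zero, and their messages become part of the server's key. The output is multiplied by $n/(k\lfloor n/k\rfloor)\le2$. Every view in the new protocol is a view in the old one, and the two honest sums determine each other. ∎

### 6.1 Proof of Theorem 1

*Lower bound.* It suffices to take $t=0$. Let $Q=1/(\epsilon(1+n\lambda'))$, and apply Lemma 5 with $\tau=1$. We use $E_3$ if $\lambda>1$. If $\lambda\le1$, we use $E_1$ when $\epsilon\ge1/n$ and $E_1+E_3$ otherwise. In each case
$$\frac{C\log2}{nd}\ge\frac12\log\frac{c^2Q}2 .$$
This proves the claim if $Q\ge Q_0\overset{\text{def}}{=}4/c^4$.

Suppose now that $Q<Q_0$, and take $\epsilon_0\le1/(8Q_0)$. Then $n\epsilon\lambda'>7/(8Q_0)$, so $k=\lfloor1/(8Q_0\epsilon\lambda')\rfloor$ lies in $[1,n]$. Merge to $k$ nodes. Since $4\epsilon(1+k\lambda')\le1/Q_0$, the previous case applies to the merged protocol. It gives
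$$C=\Omega(kd)=\Omega\big(d/(\epsilon\lambda')\big)=\Omega(ndQ).$$

*Upper bound.* Use Lemma 6 with $\nu=\lambda'$ and $k=\lceil40/(\epsilon\lambda')\rceil$, if this is at most $n$. Otherwise use $k=n$ and $\nu=40/(n\epsilon)$. In both cases the modulus is $O(1/\epsilon)$. ∎

### 6.2 Proof of Theorem 2

The lower bound is contained in Theorem 1. For the upper bound we combine probes as in robust phase estimation [23].

Let $L$ be the least integer with $4^L\ge129/\epsilon$. At level $l=0,\dots,L$, run $B_1(L-l+1)$ independent probes with
$$\omega_l=2^l,\qquad k_l=\lceil B_2\,2^{L+l}/\lambda\rceil .$$
All probes run in the same round. The constants $B_1$, $B_2$ and $B_0$ are chosen large, in this order.

*Accuracy.* Let $\bar\zeta_l$ be the average output at level $l$. Call the level successful if $|\bar\zeta_l-\frac16e^{\mathrm i2^l\bar x}|\le\frac1{12}$. In that case $\arg\bar\zeta_l$ is within $\pi/6$ of $2^l\bar x$ modulo $2\pi$. By Lemma 7 and Hoeffding's inequality, level $l$ fails with probability at most $8^{l-L}$ when $B_1$ is large.

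Set $y_{-1}=0$, and let $y_l$ be the solution of $2^ly\equiv\arg\bar\zeta_l\pmod{2\pi}$ nearest to $y_{l-1}$. By induction, $|y_l-\bar x|\le2^{-l}\pi/6$ as long as all levels succeed. We always have $|y_l-y_{l-1}|\le2^{-l}\pi$. So if the first failure is at level $l$, then $|y_L-\bar x|\le8\cdot2^{-l}$. Therefore
$$\mathbb E(y_L-\bar x)^2\le4^{-L}+64\sum_{l=0}^L4^{-l}8^{l-L}\le129\cdot4^{-L}\le\epsilon .$$

*Cost and leakage.* We have $\sum_l(L-l+1)2^{l-L}\le4$. So the cost is $O(B_1B_24^L/\lambda)=O(1/(\epsilon\lambda))$. The divergence is $O(B_1\lambda/B_2)$, which is at most $\lambda$ when $B_2$ is large.

*Hypotheses of Lemma 7.* We have $8k_L\le10^4B_2/(\epsilon\lambda)$, so $k_L\le n$ when $B_0$ is large. Also $\sqrt\lambda\log(1/\epsilon)\le1$ and $\sqrt\lambda\log(1/\lambda)\le1$. Hence, for large $B_2$,
$$\frac{\omega_l^2\log^2(8k_l)}{k_l}\le\frac{\lambda\log^2(8k_L)}{B_2}\le\frac{(2+\log(10^4B_2))^2}{B_2}\le\eta_0 .\qquad∎$$

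### 6.3 Proof of Theorem 3

Suppose first that $\lambda\ge1$, and put $R=2+1/(\epsilon\bar\lambda)$.

*Lower bound.* Merge to $k=\min\{n,\lfloor c/(100\epsilon)\rfloor\}$ nodes. Apply Lemma 5 to the merged protocol with $\tau=1$ and $\lfloor k/2\rfloor$ colluders. Then $\delta\le8k\epsilon\le0.08$, so
$$E_2\ge\frac14\log\frac k{36\lambda}-\frac52,\qquad E_3=\frac12\log\frac c{4k\epsilon}\ge1 .$$
Since $E_3\ge1$, additive constants can be absorbed, and
$$[E_2]_++E_3=\Omega\Big(1+\log\frac1{k\epsilon}+\Big[\log\frac k\lambda\Big]_+\Big)=\Omega(\log R).$$

*Upper bound.* If $\bar\lambda\le\epsilon^{-1/2}$, Theorem 1 suffices. Otherwise sample $k=\min\{n,\lceil2/\epsilon\rceil\}$ nodes uniformly. Each rounds its input without bias to one of the two nearest of $L+1$ equally spaced levels, where $L=\lceil\sqrt{2/(k\epsilon)}\rceil$. Sampling and rounding each contribute error at most $\epsilon/2$, and $Lk\le6/\epsilon$.

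Split the sample evenly into $\Gamma=\min\{k,\lfloor\bar\lambda/(10\log R)\rfloor\}$ groups. For small $\epsilon_0$ we have $\Gamma\ge1$, and so $\Gamma\ge\min\{\bar\lambda,1/\epsilon\}/(20\log R)$. Each group adds its level indices exactly, by a masked sum with modulus
$$m=L\lceil k/\Gamma\rceil+1\le\frac{18}{\epsilon\Gamma}\le360R\log R\le R^{10}.$$
The divergence is at most $\Gamma\log m\le\lambda$, and the cost per coordinate is $O(k\log R)$.

It remains to treat $\lambda<1$ with $\epsilon\le1/n$. The claimed order is then $nd\log(1/\epsilon)$. The lower bound follows from the case $\lambda=1$, and the upper bound from Theorem 1. ∎

### 6.4 Proof of Theorem 4

*Lower bound.* Replace $t$ by $\min\{t,\lfloor n/2\rfloor\}$, so that $\delta\le2/\log n$. Apply Lemma 5 with $\tau^2=1/\log n$. Then
$$E_2\ge\frac12\log\Big(1+\frac n{12(\lambda+2)}\Big)-6\ge\frac12\log\frac n{\max\{\bar\lambda,1\}}-O(1).$$
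For $\lambda\ge1$, adding $E_3$ gives the claim. For $\lambda<1$ we also add $E_1\ge\frac12\log\frac c{4\bar\lambda\log n}$.

*Upper bound.* We use a cheap estimate to resolve the wrap-around of an accurate one, in the spirit of [4, 24]. Set
$$p=\Big\lceil\log\frac{100}\epsilon\Big\rceil,\quad\Delta=\frac{\sqrt{n\epsilon}}{5p},\quad\Gamma=\max\Big\{1,\Big\lfloor\frac{\bar\lambda}{p^2}\Big\rfloor\Big\},\quad m=\Big\lceil\frac{200p^3}{\sqrt{\epsilon\bar\lambda}}\Big\rceil .$$

> **Algorithm 2: Coarse and fine aggregation (Steps 1 and 2 run in the same round)**
>
> 1. If $\lambda>1/n$, obtain $\hat x$ from the Poisson counter with $k=\lceil n/p\rceil$ and $\nu=\lambda'/2$. Otherwise set $\hat x=0$.
> 2. Partition the nodes publicly and uniformly at random into $\Gamma$ groups of nearly equal size. Node $j$ rounds $x_j/\Delta$ to $Z_j$ as in Lemma 8. Each group runs a masked sum modulo $m$.
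> 3. For each group $\mathcal A$, the server picks the integer with the received residue that is nearest to $|\mathcal A|\hat x/\Delta$. It adds these integers, multiplies by $\Delta/n$, and clips to $[-1,1]$.

*Cost.* Since $\log n\le p$, the first step costs $O(n)$ bits. The second costs $n\lceil\log_2m\rceil$ bits, which gives the claimed bound.

*Leakage.* The first step has divergence at most $\lambda/2$. If $\Gamma=1$, the second step has divergence zero by Lemma 8. If $\Gamma>1$, then $\bar\lambda\ge2p^2$, so $m\le15p^2e^{p/2}\le e^{p^2/2}$. Its divergence is then at most $\Gamma\log m\le\lambda/2$.

*Accuracy.* Let $g=\lceil n/\Gamma\rceil$ and $\lambda_1=\min\{\bar\lambda,1\}$. We claim that, except with probability
$$2e^{-p}+4\Gamma e^{-2p}+7n9^{-p}\le\epsilon/40,$$
every group $\mathcal A$ satisfies
$$|\hat x-\bar x|\le\frac{7p}{\sqrt{n\lambda_1}},\qquad\Big|\sum_{j\in\mathcal A}(x_j-\bar x)\Big|\le2\sqrt{pg},\qquad\Big|\sum_{j\in\mathcal A}(\Delta Z_j-x_j)\Big|\le2\sqrt{pg}.$$

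The first bound follows from Lemma 6, and is trivial if $\lambda\le1/n$. The second is Hoeffding's inequality. For the third, replace each rounding error $Z_j-x_j/\Delta$ by zero if its magnitude exceeds $3p$. By Lemma 8 and Cauchy–Schwarz, each truncated error has mean at most $9p3^{-p}\le p/n$ in magnitude. By Hoeffding's inequality, their sum over $\mathcal A$ exceeds $7p\sqrt{pg}$ in magnitude with probability at most $2e^{-2p}$. Multiplying by $\Delta\le1/(5p)$ proves the claim.

We have $g\le n$ and $g\le4p^2n/\max\{\bar\lambda,1\}$. So on the good event,
$$\Big|\Delta\sum_{j\in\mathcal A}Z_j-|\mathcal A|\hat x\Big|\le9p\sqrt{\frac g{\lambda_1}}\le18p^2\sqrt{\frac n{\bar\lambda}}<\frac{m\Delta}2,$$
and the server recovers every group sum exactly. Off this event the squared error is at most $4$. The error is therefore at most $10p^2\Delta^2/n+\epsilon/10\le\epsilon$. ∎

## 7 Conclusion and Future Challenges

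The conflict between compression and secure aggregation noted in [1] is present in every one-round protocol, and the theorems above quantify it.

Outside the ranges of Theorems 2–4, our bounds can differ by a factor of order $\log(1/\epsilon)$. In particular, we do not know whether the rate of Theorem 2 can be attained against coalitions, since one colluder in the sample reveals the secret $z$ of Algorithm 1. Nor do we know whether the lower bound of Theorem 3 holds for a server acting alone when $\epsilon$ is near $1/n$. Theorem 4 covers that server only for $\epsilon\le1/(n^2\log n)$.

Our lower bounds assume a single round and a computationally unbounded adversary. They make no claim about interactive or computationally secure protocols.
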